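# Sharp Memory Bounds For Online Sampling Of Itemset Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Online samplers such as Biased-L2 keep a few counters per item and use them to beat random sampling on item counts. The sample is then mined for itemsets, which the counters do not track. We determine how much working memory it takes to beat random sampling on $k$-itemsets, for fixed $k\ge2$ and a fixed sampling rate. In our setting, each of $m$ items appears independently with probability $p\le1/2$, and the average transaction size $T=pm$ tends to infinity. Decisions are final, and the sampler cannot read its sample. For every budget of $M\ge m\log_2m$ bits and every stream of length at least $m^{k+1}$, we find the optimal mean squared error, relative to Bernoulli sampling, up to an additive $o(1)$. For sparse data ($p\to0$) it is $\max(0,1-M/M_k)$, where

$$M_k=\tfrac12\tbinom mk\log_2\min\{T^k,\ T\ln(em/T)\}.$$

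The second term in the minimum is, up to a constant factor, the entropy of one transaction. For dense data the error falls in separate stages, one for each itemset size. In particular, on sparse data of this kind no sampler with $o(m^2)$ bits gains a constant factor over random sampling on pairs.

## 1 Introduction

A sample of a transaction database is useful because it can answer queries that were not known when it was drawn. Akcan, Astashyn and Brönnimann [1] showed that a carefully chosen sample can be much better than a random one. Their Biased-L2 algorithm accepts or rejects each transaction on arrival, using two counters per item. Its guarantee concerns single items, but its samples are also evaluated by mining frequent itemsets. On their synthetic data the gain over simple random sampling (SRS) is substantial for items and small for itemsets.

One remedy is to keep a counter for every $k$-itemset. This seems wasteful, since all $\binom mk$ indicators of a transaction are determined by only $m$ bits. Moreover, the sampler never has to report a count. It only has to make its errors cancel. A small sketch might therefore be enough.

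We show that it is not, already for independent items, and we find the asymptotically exact cost. With $q=1-p$, put

$$\pi_j=\binom kjq^jp^{k-j},\qquad H=T\ln(e/p),\qquad \theta_j=\min\{T^j,H\},\qquad M_j=\frac12\binom mj\log_2\theta_j .$$

Under the assumptions in the abstract, the least mean squared error achievable with $M$ bits, divided by that of Bernoulli sampling, is

$$\sum_{j=2}^k\pi_j\Big(1-\frac M{M_j}\Big)_++o(1).\tag{1}$$

Here $\pi_j$ is the share of the error due to interactions of exactly $j$ items, and $M_j$ is the price of removing that share.

Section 2 reviews earlier work. Section 3 proves both sides of (1). Section 4 applies the bound to known samplers, and Section 5 concludes.

### Our Contributions

- We prove the lower bound in (1) for all online samplers, deterministic or randomized, with unlimited computation. It holds for every $M$, as soon as the expected count of a $k$-itemset tends to infinity.
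- We give a sampler that attains (1) when $M\ge m\log_2m$ and the stream has length at least $m^{k+1}$. It knows $p$, and we do not bound its running time.
- We show that the price per itemset depends on the entropy of a transaction. For $k\ge2$ it is asymptotically $\frac12\log_2m$ bits when $p$ is constant, and $\log_2\log m$ bits when $T=\log m$.
- We bound what any refinement of Biased-L2 with $o(m^2)$ bits can gain on such data. For pairs, it saves at most a fraction $2p/(1+p)+o(1)$ of the mean squared error of SRS.

## 2 Related Work

Biased-L2 and Biased-EA [1] follow EASE [8] in choosing transactions by a discrepancy potential. Online balancing is studied in much greater generality by Bansal and Spencer [4] and by Alweiss, Liu and Sawhney [3], without a limit on memory. Our sampler borrows from [3] the idea of making the acceptance probability linear in the current error.

Liberty et al. [11] prove space lower bounds for summaries that answer itemset queries. In our problem the sample itself is free, and only the memory used to choose it is charged. Alon, Gurel-Gurevich and Lubetzky [2] and Benjamini and Makarychev [5] prove memory trade-offs of this kind for balls and bins. We know of no earlier one for sampling itemsets.

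The closest techniques come from streaming estimation. Braverman, Garg and Woodruff [7] show that approximately summing independent coins needs logarithmic memory, and they prove a direct sum theorem. Wu, Wang and Deng [15] bound the Fisher information that a finite state can retain about a Gaussian stream. Our Lemma 5 is a relative of these results, and it uses the same idea of charging information at every time lag. It also uses Gordin's martingale decomposition [10].

Those results rely on independent coordinates, which itemset indicators do not have. The dependence changes the answer, because raw transactions can be stored far more cheaply than their indicators. Most of our work goes into finding the scale at which this saving ends. Mikulincer [12] proves central limit theorems for sums of tensor powers, under regularity assumptions that exclude binary entries. We need sparse binary entries, with weights chosen adaptively by the sampler. Our proof follows Zhai's method of replacing one summand at a time [16], combined with a truncated second moment estimate of the kind used for spiked tensor models [13].

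## 3 Memory Bounds For Online Samplers

We begin with notation. Sections 3.2 and 3.3 develop the two parts of the lower bound, and Section 3.4 combines them. Section 3.5 presents the matching sampler.

### 3.1 Notation

The database $D$ is a sequence $x_1,\dots,x_d\in\{0,1\}^m$, all of whose entries are independent and equal to 1 with probability $p\le1/2$. We fix $k\ge2$ and a rate $\alpha\in(0,1)$. Asymptotics refer to any sequence of instances with $T=pm\to\infty$. Constants $C,c>0$ depend only on $k$ and $\alpha$, and may change between occurrences.

A *sampler with $M$ bits* has at most $2^M$ states. From its state, $x_t$ and fresh random coins, it decides whether to append $x_t$ to the sample $S$ and chooses its next state. Its rule may depend arbitrarily on $t$ and on all the parameters. It cannot read or change $S$.

Let $\varepsilon_t=1-\alpha$ if $x_t$ is accepted, and $\varepsilon_t=-\alpha$ otherwise. Let $1_A(x)$ indicate that $x$ contains the itemset $A$. As in [1], $n(A;S)$ is the count of $A$ in $S$, and $f(A;S)=n(A;S)/|S|$. We measure

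$$Y_A=n(A;S)-\alpha\,n(A;D)=\sum_{t\le d}\varepsilon_t1_A(x_t),\qquad \mathrm{Err}=\frac{\sum_{|A|=k}\mathbb E\,Y_A^2}{\alpha(1-\alpha)\,p^kd\binom mk}.$$

Thus $Y_A^2$ is the first term of the Biased-L2 penalty, applied to $A$. Bernoulli sampling has $\mathrm{Err}=1$. Since $\mathrm{Err}$ is an expectation, the coins of any sampler can be fixed without increasing it.

Let $\chi_i(x)=(x(i)-p)/\sqrt{pq}$ and $\chi_B=\prod_{i\in B}\chi_i$. The functions $\chi_B$ are orthonormal, and for $|A|=k$,

$$1_A=\sum_{B\subseteq A}\sigma_{|B|}\chi_B,\qquad \sigma_j=p^{k-j}(pq)^{j/2},\qquad \binom kj\sigma_j^2=\pi_jp^k.\tag{2}$$

Write $\varphi_j=(\chi_B)_{|B|=j}$. A transaction is *short* if it has at most $2T$ items, which happens with probability at least $1-1/T$. A short transaction satisfies $\sum_i\chi_i^2\le3m$, and hence $|\varphi_j|^2\le(3m)^j$. We also have $T\le\theta_j\le H\le m$.

We write $|\cdot|$ for the Euclidean norm, $\|\xi\|=(\mathbb E|\xi|^2)^{1/2}$, and $W_2$ for the quadratic Wasserstein distance between the laws of two random vectors.

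### 3.2 Blocks Of Transactions Are Nearly Gaussian

Fix $2\le j\le k$, and put $\varphi=\varphi_j$, $n=\binom mj$, $\theta=\theta_j$ and $\tau_0=m^j/\theta$. Note that $\tau_0^2\ge m^j$. We show that the error over slightly more than $\tau_0$ transactions is nearly Gaussian, whatever the sampler does.

**Lemma 1.** *For every $f:\{0,1\}^m\to[0,1]$, the matrix $\mathbb E[f\varphi\varphi^{\mathsf T}]-(\mathbb Ef)I$ has squared Frobenius norm at most $Cn/T$. Consequently $\mathbb E[f|\varphi|^2]=n\,\mathbb Ef+O(n/\sqrt T)$.*

*Proof.* We have $\chi_i^2=1+\gamma\chi_i$ with $\gamma=(q-p)/\sqrt{pq}$, so $\gamma^2\le1/p$. Write $\hat f(F)=\mathbb E f\chi_F$. The $(B,B')$ entry of the matrix is

$$\sum_{U\subseteq B\cap B'}\gamma^{|U|}\hat f\big((B\triangle B')\cup U\big),$$

with the term $\hat f(\emptyset)$ omitted. Its square is at most $2^j$ times the sum of the squared terms.

Fix $F\ne\emptyset$. At most $Cm^{j-a-e}$ triples $(B,B',U)$ have $(B\triangle B')\cup U=F$, $|U|=a$ and $|B\setminus B'|=e$. Since $a+e\ge1$, they give $\hat f(F)^2$ a total weight of at most $Cm^jT^{-a}m^{-e}\le Cn/T$. Parseval's identity proves the first claim. Taking the trace proves the second. □

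The next lemma is where the entropy $H$ enters.

**Lemma 2.** *Let $x,x'$ be independent transactions. Put $K=\langle\varphi(x),\varphi(x')\rangle$ if both are short, and $K=0$ otherwise. Then $\mathbb E\big[K^2e^{c|K|/\tau_0}\big]\le Cn$.*

*Proof.* Fix a short $x$. Put $u_i=\chi_i(x)\chi_i(x')$ and $\mu=p^2m$, and let $J$ be the number of items common to $x$ and $x'$.

The inner product is the $j$-th elementary symmetric polynomial in the $u_i$. By Newton's identities its absolute value is at most $C\big(|\sum u_i|+(\sum u_i^2)^{1/2}\big)^j$. Since $\sum u_i^2\le J/p^2+m$,

$$p^j|K|\le C\Big(\big|p\textstyle\sum u_i\big|+\sqrt J+\sqrt\mu\Big)^j.\tag{3}$$

Both $p\sum u_i$ and $J-\mathbb EJ$ are sums of independent centered terms bounded by 1, with total variance at most $3\mu$. Also $\mathbb EJ\le2\mu$. By Bennett's inequality [6], such a sum exceeds $y$ in absolute value with probability at most $2\exp(-\frac y2\ln(1+\frac y{3\mu}))$.

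Suppose that $|K|\ge s\tau_0$, and put

$$t=(s/\theta)^{1/j},\qquad a=Tt,\qquad \xi=\sqrt m\,\theta^{-1/j}\ge1.$$

Then $t\le3$, because $|K|\le(3m)^j$. Moreover $p^j|K|\ge a^j$, $a\ge s^{1/j}$ and $a/\sqrt\mu=\xi s^{1/j}$. If $s$ exceeds a large constant, (3) therefore forces $|p\sum u_i|\ge ca$ or $J-\mathbb EJ\ge ca^2\ge ca$. Hence, for a constant $c_1>0$,

$$\Pr(|K|\ge s\tau_0)\le4e^{-c_1\Psi},\qquad \Psi=a\ln(1+a/\mu).$$

We bound $\Psi$ in two ways. First, $a/\mu=t/p$, so concavity gives

$$\Psi\ge Tt\cdot\tfrac t3\ln(1+3/p)\ge Ht^2/3\ge\theta t^j/3^{j-1}=s/3^{j-1}.$$

Second, $\Psi\ge a\ln(1+\xi^2/a)$, and this expression increases with $a$. For $s$ above a large constant we have $a\ge a_0=2j/c_1$, so $\Psi\ge a_0\ln(\xi^2/a_0)$.

Apply each bound to half of $\Psi$. For a constant $s_0$ and all $s\ge s_0$, this gives

$$\Pr(|K|\ge s\tau_0)\le C\xi^{-2j}e^{-cs}=C\,\frac{m^j}{\tau_0^2}\,e^{-cs}.$$

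Integrating this tail, with a smaller $c$ in the statement, bounds the contribution of $|K|\ge s_0\tau_0$ by $Cn$. The remaining contribution is at most $C\,\mathbb EK^2\le Cn$. □

**Lemma 3.** *Let $f:\{0,1\}^m\to[-1,1]$ vanish on transactions that are not short. Put $v=\mathbb Ef^2$ and $z=f(x)\varphi(x)$, and let $G$ be an independent standard Gaussian in $\mathbb R^n$. For $\tau\ge C\tau_0$,*

$$W_2\big(z+\sqrt\tau\,G,\ \sqrt{\tau+v}\,G\big)^2\le\frac{Cn}\tau\Big(\frac{\tau_0}\tau+\frac\tau n+\frac1{\sqrt T}\Big).$$

*Proof.* Let $\mathcal D$ be the chi-square divergence of the first law from the second. Talagrand's inequality [14] bounds $W_2^2$ by $2(\tau+v)$ times the relative entropy, and hence by $2(\tau+v)\mathcal D$.

Let $z'$ be an independent copy of $z$, and put $R=\tau(\tau+2v)$. A Gaussian integral gives

$$1+\mathcal D=\Big(1+\frac{v^2}R\Big)^{n/2}\mathbb E\exp\frac{2(\tau+v)\langle z,z'\rangle-v|z|^2-v|z'|^2}{2R}\le\mathbb E\,e^{X+X'},$$

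where

$$X=\frac{(\tau+v)\langle z,z'\rangle}R,\qquad X'=\frac{nv^2-v|z|^2-v|z'|^2}{2R}.$$

Put $\eta=n/\tau^2\le(\tau_0/\tau)^2$. Then $|X|\le|K|/\tau$ and $|X'|\le C\eta$. We use four estimates.

- Bessel's inequality gives $|\mathbb Ez|\le1$, so $\mathbb EX\le1/\tau=\eta\tau/n$.
- Lemma 1, applied to $f^2$, gives $\mathbb EX^2\le v^2\eta+C\eta/\sqrt T$.
- Lemma 1 also gives $\mathbb EX'\le-v^2\eta/2+C\eta(1/\sqrt T+1/\tau)$.
- Lemma 2 gives $\mathbb E|X|^3e^{|X|}\le C\eta\tau_0/\tau$ and $\mathbb E|e^X-1|\le C\sqrt\eta$.

Finally,

$$e^{X+X'}\le1+X+\tfrac12X^2+|X|^3e^{|X|}+X'+C\eta|e^X-1|+C\eta^2.$$

On taking expectations, the two terms $\pm v^2\eta/2$ cancel. This leaves $\mathcal D\le C\eta(\tau_0/\tau+\tau/n+1/\sqrt T)$. □

Now fix a deterministic sampler, and let it reject every transaction after time $d$. Put $\tilde\varepsilon_t=\varepsilon_t$ if $x_t$ is short, and $\tilde\varepsilon_t=0$ otherwise. Let $v_t\in[c,1]$ be the conditional expectation of $\tilde\varepsilon_t^2$ given the past. Set

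$$\omega=\ln\theta,\qquad b=\omega\tau_0,$$

so that $b=o(n)$. Cut the stream into *blocks*, ending a block as soon as the sum of its $v_t$ reaches $b$. A block has between $b$ and $Cb$ transactions.

**Lemma 4.** *Let $Z=\sum\tilde\varepsilon_t\varphi(x_t)$, summed over one block. Conditionally on the starting time and state, and uniformly in them, $W_2(Z,\sqrt b\,G)^2=o(bn)$.*

*Proof.* Fix $\zeta\in(0,1)$ and put $\tau=\zeta b$. Let $Z_t$ and $V_t$ be the sums of $\tilde\varepsilon\varphi$ and of $v$ over the first $t$ steps of the block, frozen when the block ends. With an independent $G$, consider the vectors

$$Z_t+\sqrt{\tau+b+1-V_t}\;G .$$

Condition on the first $t-1$ steps, which determine $V_t$. The vectors with indices $t-1$ and $t$ are then either equal or a common translate of the pair in Lemma 3, with variance parameter in $[\tau,\tau+b+1]$. Mixing the conditional couplings shows that they are at distance $o(\sqrt{n/\tau})$.

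There are at most $Cb$ steps, so the first and last vectors are at distance $o(\sqrt{bn})$. These two vectors are within $\sqrt{(\tau+1)n}$ of $\sqrt b\,G$ and of $Z$, respectively. Hence $W_2(Z,\sqrt bG)\le(2\sqrt\zeta+o(1))\sqrt{bn}$, and $\zeta$ was arbitrary. □

### 3.3 Cancelling Gaussian Noise With Few States

We next consider a finite chain that tries to cancel Gaussian noise by adding a bounded drift.

**Lemma 5.** *Let $(X_i)$ be a time-homogeneous Markov chain on a finite set, with respect to a filtration $(\mathcal F_i)$. Suppose that it enters a set of absorbing states at a bounded time $\nu$. Let $G_i$ be an $\mathcal F_i$-measurable standard Gaussian in $\mathbb R^N$, independent of $\mathcal F_{i-1}$. Let $\beta$ map states to $\mathbb R^N$ and vanish on the absorbing set. Suppose that, for an integer $w\ge2$, we have $|\beta|^2\le N/w$, and that at most $e^\Lambda$ states can be reached from any state within $w$ steps. Then for $0<\delta\le1$,*

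$$\mathbb E\Big|\sum_{i=1}^\nu\big(G_i+\beta(X_{i-1})\big)\Big|^2\ge N\,\mathbb E\nu-\frac{2(1+\delta)(\Lambda+4N/\delta)}{\ln w}\,(\mathbb E\nu+w).$$

*Proof.* Write $\beta_i=\beta(X_i)$. The expected future drift $h_i=\mathbb E[\sum_{l\ge i}\beta_l\mid\mathcal F_i]$ is a function $h(X_i)$ of the state. The vectors $U_i=h_{i-1}-\beta_{i-1}-h_i$ are martingale differences and vanish for $i>\nu$. The sum in the statement equals $h_0+\sum_{i\le\nu}(G_i-U_i)$. Its second moment is therefore at least $N\,\mathbb E\nu-\Gamma$, where

$$\Gamma=\sum_i\big(2\,\mathbb E\langle U_i,G_i\rangle-\mathbb E|U_i|^2\big).$$

Fix $e\ge1$ and put $a=\max(0,e-w)$. For $a<i\le e$, put $\ell_i=e-i+1$. For each state $y$, define

$$g_i^y=\frac{h_{i-1}-h(y)}{(1+\delta)\ell_i},\qquad L^y=\sum_{a<i\le e}\Big(\langle g_i^y,G_i\rangle-\tfrac12|g_i^y|^2\Big).$$

Each $g_i^y$ is $\mathcal F_{i-1}$-measurable, so $\mathbb E[e^{L^y}\mid\mathcal F_a]=1$. Summing over the states reachable from $X_a$ and applying Jensen's inequality gives $\mathbb E[L^{X_e}\mid\mathcal F_a]\le\Lambda$. If $\nu\le a$, then $L^{X_e}=0$. Hence

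$$\mathbb E L^{X_e}\le\Lambda\Pr(\nu>a).\tag{4}$$

Now substitute $h_{i-1}-h_e=\sum_{l=i}^e(U_l+\beta_{l-1})$. In the linear terms, $\mathbb E\langle U_l,G_i\rangle=0$ for $l>i$. The drift part of the linear terms is bounded by

$$\Big|\sum_{a<l\le e}\mathbb E\Big\langle\beta_{l-1},\sum_{a<i\le l}\frac{G_i}{\ell_i}\Big\rangle\Big|\le\Pr(\nu>a)\sqrt{\frac Nw}\sum_{\ell=1}^w\sqrt{\frac{2N}\ell}\le3N\Pr(\nu>a).$$

For the quadratic terms,

$$\mathbb E|h_{i-1}-h_e|^2\le(1+\delta)\sum_{l=i}^e\mathbb E|U_l|^2+\Big(1+\frac1\delta\Big)\frac{\ell_i^2N}w\Pr(\nu>a).$$

Thus (4) implies

$$\sum_{a<i\le e}\Big(\frac{\mathbb E\langle U_i,G_i\rangle}{\ell_i}-\frac1{2\ell_i^2}\sum_{l=i}^e\mathbb E|U_l|^2\Big)\le(1+\delta)\Big(\Lambda+\frac{4N}\delta\Big)\Pr(\nu>a).$$

Sum this over $e\ge1$. Each $i$ occurs once with each lag $\ell\le w$, and each $l$ lies in at most $\ell$ intervals of length $\ell$. So the left sides total at least $\frac\Gamma2\sum_{\ell\le w}1/\ell$. The probabilities on the right total at most $\mathbb E\nu+w$. This gives the required bound on $\Gamma$. □

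### 3.4 The Lower Bound

Errors of different degrees in (2) could cancel each other. To separate them, we use the eigenspaces of the Johnson scheme [9]. Let $\mathcal I_i$ be the inclusion matrix whose rows are the $k$-sets and whose columns are the $i$-sets. For $m\ge2k$, the space $\mathbb R^{\binom mk}$ is an orthogonal sum $V_0\oplus\dots\oplus V_k$. Here $V_0$ consists of the constant vectors, and $\dim V_j=\binom mj-\binom m{j-1}$. The matrix $\mathcal I_i\mathcal I_i^{\mathsf T}$ acts on $V_j$ as the scalar

$$\lambda_{ij}=\binom{k-j}{i-j}\binom{m-i-j}{k-i}$$

if $j\le i$, and as zero otherwise.

Fix $j$. Let $P_j$ be the projection onto $V_j$, and let $N=\dim V_j$. By (2), the vector $(1_A)_A=\sum_i\sigma_i\mathcal I_i\varphi_i$ has a second moment matrix that acts on $V_j$ as

$$\lambda_j=\sum_{i\ge j}\sigma_i^2\lambda_{ij}=(1+O(1/T))\,\sigma_j^2\lambda_{jj}.$$

It follows that

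$$\lambda_jN=(1+o(1))\,\pi_jp^k\tbinom mk.\tag{5}$$

Define $\psi=P_j(1_A)_A/\sqrt{\lambda_j}$ and $Q=P_j\mathcal I_j/\sqrt{\lambda_{jj}}$. On $V_j$ we then have

$$\mathbb E\psi\psi^{\mathsf T}=QQ^{\mathsf T}=I,\qquad \mathbb E|\psi-Q\varphi_j|^2=O(N/T).\tag{6}$$

**Lemma 6.** *Let $2\le j\le k$. If a deterministic sampler with $M$ bits has $\mathbb E\big||S|-\alpha d\big|=o(d)$, then*

$$\mathbb E|P_jY|^2\ge\alpha(1-\alpha)\,d\,\lambda_jN\,\big((1-M/M_j)_+-o(1)\big).$$

*Proof.* We may assume that $M\le M_j$. We must bound $\Sigma=\sum_{t\le d}\varepsilon_t\psi(x_t)=P_jY/\sqrt{\lambda_j}$ from below. Since $\varepsilon_t^2=\alpha(1-\alpha)+(1-2\alpha)\varepsilon_t$, both $\mathbb E\sum_{t\le d}\varepsilon_t^2$ and $\mathbb E\sum_{t\le d}v_t$ equal $(\alpha(1-\alpha)+o(1))d$. By Bessel's inequality, the conditional mean of $\varepsilon_t\psi(x_t)$ given the past has norm at most 1.

Suppose first that $d\le N/\omega$. These conditional means total at most $d=o(\sqrt{Nd})$ in norm. By (6) and Lemma 1, the remaining martingale has second moment $(\alpha(1-\alpha)+o(1))Nd$. This proves the claim.

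Now let $d>N/\omega$, so that $b=o(d)$. Let $X_i$ consist of the time and the sampler's state at the end of block $i$. Declare it absorbing when the time is at least $d$. The absorption time satisfies

$$(\alpha(1-\alpha)-o(1))\,d\le b\,\mathbb E\nu\le d+b .$$

Let $\Sigma_i$ be the sum of $\varepsilon_t\psi(x_t)$ over block $i$, and let $Z_i$ be the sum in Lemma 4. The summands of $\Sigma_i-QZ_i$ have conditional means of norm at most 2. By (6) and Lemma 1, their conditional second moments are $o(N)$. Conditionally on $X_{i-1}$, we therefore have

$$\|\Sigma_i-QZ_i\|\le o(\sqrt{Nb})+Cb=o(\sqrt{Nb}).$$

By Lemma 4, we can use fresh randomness to attach to block $i$ a standard Gaussian $G_i$ in $V_j$. It is independent of all earlier blocks and Gaussians, and it satisfies

$$\mathbb E\big[|\Sigma_i/\sqrt b-G_i|^2\mid X_{i-1}\big]=o(N).$$

After absorption, take fresh independent Gaussians. Let $\mathcal F_i$ be generated by the first $i$ blocks and their Gaussians.

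Put $\beta(X_{i-1})=\mathbb E[\Sigma_i\mid X_{i-1}]/\sqrt b$ before absorption, and $\beta=0$ afterwards. Then $|\beta|^2\le Cb$. For $i\le\nu$, the vectors $\Sigma_i/\sqrt b-\beta(X_{i-1})-G_i$ are martingale differences with conditional second moment $o(N)$. The at most $Cb$ steps after time $d$ contribute $O(\sqrt{Nb})$ to the norm of $\sum_{i\le\nu}\Sigma_i$. Hence

$$\|\Sigma\|\ge\sqrt b\,\Big\|\sum_{i\le\nu}\big(G_i+\beta(X_{i-1})\big)\Big\|-o(\sqrt{Nd}).$$

Apply Lemma 5 with $w=\lfloor N/(\omega^2b)\rfloor$. We have $|\beta|^2\le N/w$ for large $T$, $w=o(\mathbb E\nu)$, and $\ln w=(1-o(1))\ln\theta_j$. In $w$ blocks the time advances by at most $Cbw$, so we may take $\Lambda=M\ln2+\ln(Cbw)$. For each fixed $\delta$, the lemma gives

$$\mathbb E\Big|\sum_{i\le\nu}\big(G_i+\beta(X_{i-1})\big)\Big|^2\ge N\,\mathbb E\nu\,\big(1-(1+\delta)M/M_j-o(1)\big).$$

Letting $\delta\to0$ completes the proof. □

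**Theorem 1.** *Suppose that $p\le1/2$, $T\to\infty$ and $dp^k\to\infty$. Every sampler with $M$ bits has*

$$\mathrm{Err}\ge\sum_{j=2}^k\pi_j(1-M/M_j)_+-o(1).$$

*Proof.* We may assume that the sampler is deterministic and that $\mathrm{Err}\le1$. Let $g$ be the average of $1_A/p^k$ over all $k$-sets $A$. It has mean 1 and variance $O(1/T)$.

The average of $Y_A/p^k$ is $\sum_t\varepsilon_tg(x_t)$. Since $\mathrm{Err}\le1$, its second moment is at most $d/p^k$. Therefore

$$\mathbb E\big||S|-\alpha d\big|=\mathbb E\Big|\sum_t\varepsilon_t\Big|\le\sqrt{d/p^k}+Cd/\sqrt T=o(d).$$

Now use $|Y|^2\ge\sum_{j\ge2}|P_jY|^2$, Lemma 6 and (5). □

### 3.5 Measure-And-Correct

The matching sampler works in independent epochs. For most of an epoch it samples at random and measures its own error. It then removes that error in a short correction phase. To save space, it buffers raw transactions and updates coarse counters once per batch.

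Fix $1\le r\le k$ and $0<\kappa<1/13$. The sampler tracks a family $\mathcal B$ consisting of all sets of size less than $r$ and some sets of size $r$. In this subsection the parameters are

$$\omega=\theta_r^{\kappa},\qquad b=\lceil m^r/H\rceil,\qquad L=b\lceil m^r\omega^6/b\rceil,\qquad L'=\lceil L/\omega\rceil .$$

The counter $h_B$ moves on a grid of step

$$\Delta_B=\omega^{-2}\sqrt{m^r/\theta_r}\quad\text{if }|B|=r,\qquad \Delta_B=1/\omega\quad\text{if }|B|<r.$$

A *killed* counter is set to zero for the rest of the epoch. Let $[y]$ denote $y$ clipped to the interval of radius $\frac12\min(\alpha,1-\alpha)$ around zero. After the measuring phase, put

$$u(x)=\frac1{L'}\sum_{B\in\mathcal B}h_B\chi_B(x).$$

Let $\bar u(x)$ be the expectation of $[u(x)]$ over the measuring phase. This is a fixed function, which is built into the sampler. Figure 1 gives one epoch. Transactions left after the last full epoch are accepted independently with probability $\alpha$.

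**MEASURE-AND-CORRECT** (one epoch)

1. Set $h_B\leftarrow0$ for all $B\in\mathcal B$.
2. **For** each of $L/b$ batches of $b$ transactions:
   - Accept each transaction with probability $\alpha$, and buffer it with its decision.
   - If the batch exceeds $2bT$ item occurrences, stop buffering and kill all counters.
   - For each live $B$, round the batch sum $\sum\varepsilon_t\chi_B(x_t)$ without bias to an adjacent multiple of $\Delta_B$, and add it to $h_B$.
   - Kill each counter with $|h_B|>\omega\sqrt L$, and empty the buffer.
3. **For** each of the next $L'$ transactions $x$, accept $x$ with probability $\alpha-[u(x)]+\bar u(x)$.

Fig. 1. The Measure-And-Correct algorithm

**Theorem 2.** *Suppose that $p\le1/2$, $T\to\infty$, $d\ge m^{k+1}$ and $M\ge m\log_2m$. Some deterministic sampler with $M$ bits has*

$$\mathrm{Err}\le\sum_{j=2}^k\pi_j(1-M/M_j)_++o(1).$$

*Proof.* Let $\gamma$ be the fraction of $r$-sets that lie in $\mathcal B$. We bound the memory and the error for fixed $r$ and $\kappa$, and then choose the parameters.

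*Memory.* The buffer is a subset of $[b]\times[m]$ of size at most $2bT$, together with $b$ decisions. It takes $O(bH)=O(m^r)$ bits. The counters with $|B|<r$ take $O(m^{r-1}\log m)$ bits. Each other counter has at most $C\omega^6\sqrt{\theta_r}$ values. The total is at most

$$(1+12\kappa)\gamma M_r+O(m^r),\qquad\text{where }m^r=o(M_r).\tag{7}$$

*Measuring.* Let $e_B=\sum\varepsilon_t\chi_B(x_t)$ over the first $L$ steps. Unbiased rounding of $y$ to a grid of step $\Delta$ has variance at most $\min(\Delta^2,\Delta|y|)$. In each case, the variance per batch is $O(b/\omega^2)$:

- If $|B|<r$, this is immediate.
- If $|B|=r$ and $\theta_r=H$, then $\Delta_B^2\le b/\omega^4$.
- If $|B|=r$ and $\theta_r=T^r$, then $\Delta_B=p^{-r/2}/\omega^2$ and $\mathbb E|\chi_B|\le2^rp^{r/2}$.

The accumulated rounding error thus has variance $O(L/\omega^2)$. By Kolmogorov's inequality, a given counter leaves its range with probability $O(\omega^{-2})$. The buffer overflows with probability at most $Le^{-bT/3}=o(1)$, since $bT\ge m/\ln(em)$.

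Also $\mathbb E\chi_B^4\le p^{-r}\le L$, so $\mathbb Ee_B^4\le CL^2$. Applying Cauchy–Schwarz on the event that the counter is killed, we obtain

$$\mathbb E(e_B-h_B)^2=o(L),\quad\text{uniformly in }B\in\mathcal B.\tag{8}$$

*Clipping.* Fix the counters and an integer $\ell\ge1$, and expand $\mathbb E_xu^{2\ell}$. A term vanishes unless each of its items occurs at least twice. An item that occurs $a\ge2$ times can be chosen in at most $m$ ways, and $|\mathbb E\chi_i^a|\le p^{1-a/2}$. It therefore contributes a factor of at most $mp^{1-a/2}\le m^{a/2}$. Hence

$$\mathbb E_xu^{2\ell}\le C_\ell\,(\omega\sqrt L/L')^{2\ell}m^{r\ell}\le C_\ell\,\omega^{-2\ell}.$$

So $\rho=u-[u]$ satisfies $\mathbb E_x\rho^2\le C_\ell\,\omega^{-2\ell}$.

The Gram matrix of the functions $1_A$ has entries $p^{|A\cup A'|}$. Its row sums, and hence its operator norm, are at most $Cp^kT^k$. The average over $A$ of $(L'\,\mathbb E_x\rho1_A)^2$ is therefore at most

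$$C_\ell\,L'^2p^kT^km^{-k}\omega^{-2\ell}\le C_\ell\,Lp^k\,T^k\omega^{4-2\ell}=o(Lp^k).\tag{9}$$

The last step holds for a large fixed $\ell$, because $\omega\ge T^\kappa$.

*Correcting.* By the choice of $\bar u$, every step has $\mathbb E[\varepsilon_t\mid x_t]=0$. The contributions of the epochs to $Y_A$ are thus independent and have mean zero.

Condition on the measuring phase of an epoch. Its contribution then has variance at most $L'p^k=o(Lp^k)$. By (2), its conditional mean is a constant plus

$$\sum_{B\subseteq A,\ B\notin\mathcal B}\sigma_{|B|}e_B+\sum_{B\subseteq A,\ B\in\mathcal B}\sigma_{|B|}(e_B-h_B)+L'\,\mathbb E_x\rho1_A .$$

The constant does not affect the variance. By (8) and (9), the last two terms have second moment $o(Lp^k)$ on average over $A$. The $e_B$ are orthogonal, each with second moment $\alpha(1-\alpha)L$. An epoch has length $(1+o(1))L=o(d)$. Averaging over $A$ and summing over the epochs gives

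$$\mathrm{Err}\le(1-\gamma)\pi_r+\sum_{j>r}\pi_j+o(1).$$

*Parameters.* It suffices to treat subsequences along which each $\min(1,M/M_j)$ has a limit $\gamma_j$. Let $r\ge2$ be the largest index with $\gamma_r>0$. Then $\gamma_j=1$ for $2\le j<r$. Choose $\gamma=\gamma_r/(1+13\kappa)$, rounding the number of tracked sets down. If there is no such $r$, choose $r=1$ and $\gamma=1$.

In both cases (7) is eventually at most $M$, and the error exceeds the claimed bound by at most $13\kappa+o(1)$. Let $\kappa\to0$ slowly and fix the coins. □

The two proofs meet at the same pair of scales. For degree $j$, fewer than about $m^j$ transactions leave no time for a correction. Up to about $m^j/\theta_j$ transactions can be absorbed cheaply, either as raw data or as sparse counts. Each doubling of the scale between these two costs half a bit per itemset.

## 4 Consequences For Known Samplers

The guarantees in [1] concern supports, and they include control of the sample size. Our bound transfers to that form.

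**Corollary 1.** *Under the assumptions of Theorem 1, suppose that the sampler always returns $|S|=(1+o(1))\alpha d$. Then the bound of Theorem 1 also holds with $Y_A$ replaced by $\alpha d\,(f(A;S)-f(A;D))$.*

*Proof.* Fix the coins. We have

$$|S|\,(f(A;S)-f(A;D))=Y_A+(\alpha-|S|/d)\,n(A;D).$$

For $j\ge1$, the projection of $(n(A;D))_A$ onto $V_j$ is a sum of $d$ independent centered vectors. Its second moment is $d\lambda_jN$. The extra term therefore changes $\|P_jY\|$ by $o(\sqrt{d\lambda_jN})$. Apply Lemma 6 and (5). □

SRS of size $\alpha d$ has $\mathrm{Err}=1-p^k=1-\pi_0$. The states of Biased-L2 and Biased-EA take $O(m\log d)$ bits, which is $o(m^2)$ whenever $\log d=o(m)$.

**Corollary 2.** *Under the assumptions of Theorem 1, a sampler with $o(m^2)$ bits reduces the mean squared error of SRS on $k$-itemsets by at most the fraction*

$$\frac{kqp^{k-1}}{1-p^k}+o(1).$$

*If $d\ge m^{k+1}$, this fraction is attained with $m\log_2m$ bits.*

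*Proof.* Here $M=o(M_j)$ for every $j\ge2$, so (1) equals $1-\pi_0-\pi_1+o(1)$. □

| $p$ | 0.005 | 0.01 | 0.05 | 0.5 |
|---|---|---|---|---|
| $k=2$ | 1.0% | 2.0% | 9.5% | 66.7% |
| $k=3$ | 0.007% | 0.03% | 0.7% | 42.9% |

Fig. 2. Largest limiting saving over SRS with $o(m^2)$ bits, for independent items

The first three densities in Figure 2 are those of the synthetic datasets in [1]. Those datasets have correlated items and are scored by a different accuracy measure, so the table is not a prediction of the experiments. It does show that small gains on itemsets are unavoidable on some inputs.

Shuffling does not remove the obstacle. Our input is exchangeable, so for each sampler there is a fixed database on which the bound holds under a uniformly random order.

## 5 Concluding Remarks

For independent items with growing transaction size, we have determined the leading-order trade-off between working memory and mean squared error on itemsets. In the sparse case, a constant-factor gain on $k$-itemsets needs $\Omega\big(\binom mk\log T\big)$ bits. Removing all but a vanishing fraction of the error takes $(1+o(1))M_k$ bits on streams of length at least $m^{k+1}$.

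The model covers Biased-L2 and Biased-EA. It does not cover the DRS algorithm of [1], which rereads its sample and evicts from it. We also leave open the exact trade-off for bounded transaction size and for correlated items.
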